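# The likelihood ratio like permutation test for complete block designs with many treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the permutation statistic of Samonenko and Robinson when the number of blocks is fixed and the number $k$ of treatments tends to infinity. The errors are independent and identically distributed, with a finite mean and a density satisfying a regularity condition in each tail. We prove that the permutation distribution is asymptotically normal, and we find the limiting power against uniformly small treatment effects whose sum of squares is of order $\sqrt k$. This power exceeds the level for every such error distribution. For normal errors it equals the power of the $F$-test. For errors of infinite variance, the limiting power of the permutation $F$-test is only its level. The results for the Samonenko–Robinson statistic also hold for a version that requires no sum over permutations.

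## 1. Introduction

Treatments in a randomized complete block design can be compared by referring any function of the treatment means to its distribution under permutations within blocks. The usual choice is the $F$-statistic, whose large sample power as a permutation test was found by Hoeffding (1952) and Robinson (1973). Following Kolassa and Robinson (2011), Samonenko and Robinson (2015) proposed instead the Legendre transform $\Lambda$ of the cumulant generating function of the permutation distribution. They described its domain and obtained saddlepoint approximations for a fixed number $k$ of treatments and a large number $b$ of blocks. In their simulations $\Lambda$ was more powerful than $F$ for long tailed errors and as powerful for normal errors. They gave no theorem on power. For fixed $k$ and light tailed errors, $\Lambda$ agrees to first order with the quadratic form underlying $F$, so the standard local power calculation does not separate the tests.

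We show that they do separate at first order when $b$ is fixed and $k$ is large, as in variety trials. Limit distributions of $F$ and of rank statistics in this setting were given by Boos and Brownie (1995); see also Akritas and Arnold (2000). The existing theory of $\Lambda$ does not reach it, since the saddlepoint approximations require $\Lambda<\log k$, whereas $\Lambda$ turns out to be of order $k$.

We assume a tail condition on the error density, which allows infinite variance, and treatment effects of size at most $k^{-1/4+o(1)}$. We then obtain a linear expansion of $\Lambda$, a normal limit and the limiting power. The test based on $\Lambda$ detects effects whose sum of squares is of order $k^{1/2}$, and it is exactly as efficient as $F$ for normal errors. For Student errors with $1<\nu<2$ degrees of freedom, the permutation $F$-test detects no effects whose sum of squares is $O(k^\eta)$ with $\eta<1/\nu$. Rank tests also avoid moment conditions, but $\Lambda$ achieves this as a function of the ordinary treatment means, with no ranking or tuning constant.

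The constants in the limit come from a martingale Schrödinger bridge, a notion due to Henry-Labordère (2019). Nutz and Wiesel (2024) constructed its potentials under a condition on the supports that fails here; see also Backhoff et al. (2026). We derive the properties that we need directly. Exponential families on permutations were related to entropic optimal transport by Mukherjee (2016). Central limit theorems for a given cost function appear in Mena and Niles-Weed (2019), Harchaoui, Liu and Pal (2024) and Duan, Lyu and Powell (2026). In our problem the cost involves $k-1$ estimated parameters, which become infinite at the boundary of the domain. The main step is a deterministic bound for these parameters in terms of the distances to the faces of the domain.

Section 2 defines $\Lambda$ and a version that is easier to compute. Section 3 states the limit theorems, and Section 4 compares power with that of the $F$-test. The proofs are in Sections 5 and 6.

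## 2. The test statistic $\Lambda$ and a computable version

Fix $b\ge2$ and let
$$
X_{ij}=\beta_i+\mu_j+\varepsilon_{ij},\qquad i=1,\dots,b,\quad j=1,\dots,k,\qquad \sum_j\mu_j=0 .
$$
Write $X_{\cdot j}$ and $\varepsilon_{\cdot j}$ for columns, and $\bar X\in\mathbf R^k$ for the vector of treatment means. Let $a_{i1}>\dots>a_{ik}$ be the entries of row $i$, which are almost surely distinct under our assumptions, and put $\bar A_r=\sum_i a_{ir}/b$. Define
$$
\kappa(t)=\frac1b\sum_{i=1}^b\log\frac1{k!}\sum_{\pi}\exp\Big(\sum_jt_ja_{i\pi(j)}\Big),\qquad
\Lambda(x)=\sup_{t\in\mathbf R^k}\{t^Tx-\kappa(t)\},
$$
where $\pi$ runs over the permutations of $1,\dots,k$. Then $\Lambda(\bar X)$ is the statistic of Samonenko and Robinson (2015), who normalize by $t_k=0$. None of the statistics considered here depends on the $\beta_i$, so we set $\beta_i=0$.

The function $\Lambda$ is symmetric, and we always arrange its argument so that $x_1\ge\dots\ge x_k$. It is finite on the convex hull $\mathcal P$ of the permutations of $\bar A$. The admissible domain $\Omega$, the relative interior of $\mathcal P$, consists of the $x$ with $\sum x_j=\sum\bar A_j$ and
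$$
z_l=z_l(x)=\sum_{j\le l}(\bar A_j-x_j)>0,\qquad l=1,\dots,k-1. \tag{1}
$$

Evaluating $\kappa$ requires permanents of order $k$. To avoid them, define for $x\in\mathcal P$
$$
\tilde\Lambda(x)=\min\Big\{\frac1b\sum_{i,j,r}q_i(j,r)\log\big(kq_i(j,r)\big):\ \frac1b\sum_{i,r}q_i(j,r)a_{ir}=x_j\text{ for all }j\Big\}, \tag{2}
$$
where $q_1,\dots,q_b$ are doubly stochastic matrices. This is a closed, symmetric, convex function with conjugate
$$
\tilde\kappa(t)=\frac1b\sum_i\max_q\sum_{j,r}q(j,r)\{t_ja_{ir}-\log(kq(j,r))\}.
$$
The maximizers have the form
$$
q_i(j,r)=k^{-1}\phi_{ij}\psi_{ir}e^{t_ja_{ir}},\qquad \phi_{ij},\psi_{ir}>0. \tag{3}
$$
For $x\in\Omega$, the supremum of $t^Tx-\tilde\kappa(t)$ is attained at a point $t(x)$, and the corresponding matrices (3) are the unique minimizers in (2). Hence $t(x)$ is unique up to a common additive constant, and it is the gradient of $\tilde\Lambda$ on $\Omega$. By (3), $\sum_rq_i(j,r)a_{ir}$ is a strictly increasing function of $t_j$ for each $i$. So the coordinates of $t(x)$ are ordered like those of $x$, and
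$$
s_l=t_l(x)-t_{l+1}(x)\ge0 .
$$

**Remark.** The Lagrange dual of (2) is
$$
b\tilde\Lambda(\bar X)=\sup_{t,\alpha}\sum_{i,j}\log\frac{k\exp(\alpha_{ij}+t_jX_{ij})}{\sum_l\exp(\alpha_{il}+t_lX_{ij})}.
$$
This is the log likelihood ratio for a multinomial logistic regression of the treatment label on the response, with separate intercepts in each block. The objective is concave and takes $O(bk^2)$ operations to evaluate.

## 3. The limit distribution of $\Lambda$

Let $c(u)$ be the upper $u$-quantile of the errors, so that $\mathbf P(\varepsilon_{11}>c(u))=u$. We use two conditions.

**(A)** The $\varepsilon_{ij}$ are independent, with a common density $h$ that is continuous and positive on an open interval $S$ and zero outside it. For some $\xi_+,\xi_-\in(-b/2,1)$,
$$
h(c(u))=u^{1+\xi_++o(1)},\qquad h(c(1-u))=u^{1+\xi_-+o(1)}\qquad\text{as }u\to0 .
$$

**(B)** As $k\to\infty$, $\ k^{-1/2}\sum_j\mu_j^2\to\delta\in[0,\infty)$ and $\mu^\circ=\max_j|\mu_j|\le k^{-1/4+o(1)}$.

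The numbers $1+\xi_\pm$ are tail exponents in the sense of Parzen (1979). For normal, logistic, Laplace and lognormal errors $\xi_\pm=0$. For Student errors $\xi_\pm=1/\nu$, so every $\nu>1$ is allowed. The lower restriction on $\xi_\pm$ concerns finite endpoints. It holds for uniform and exponential errors if $b\ge3$, for squared exponential errors if $b\ge5$, and for gamma errors with shape greater than $2/b$. Condition (B) includes the null hypothesis.

Let $M$ be the mean of $b$ independent errors, with density $f$ and upper quantile function $m(u)$. A *martingale coupling* is a joint law for $(M,Y)$ in which $Y$ has density $h$ and $\mathbf E(Y\mid M)=M$. Let $I$ be the infimum of the mutual information of $M$ and $Y$ over these couplings.

**Theorem 1.** *Under* (A), *$0<I<\infty$ and the infimum is attained by a unique coupling. For this coupling, the laws of $Y$ given $M=y$ belong to a natural exponential family. Its natural parameter $\theta(y)$ is smooth on $S$, with $\theta'(y)=1/\operatorname{Var}(Y\mid M=y)$, and is bounded if $\xi_+,\xi_->0$. If* (B) *also holds, then*
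$$
\Lambda(\bar X)/k\to I\ \text{ in probability},\qquad 0\le\tilde\Lambda(\bar X)-\Lambda(\bar X)=o_p(\sqrt k).
$$

Let $g$ be an antiderivative of $\theta$. For $\omega\in S^b$ with mean $\bar\omega$, put
$$
\Delta(\omega)=\frac1b\sum_ig(\omega_i)-g(\bar\omega).
$$
Treating the $\omega_i$ as independent errors, let $\chi$ be what remains of $-\Delta$ after its additive part is removed:
$$
\chi=-\Delta+\mathbf E\Delta+\sum_i\{\mathbf E(\Delta\mid\omega_i)-\mathbf E\Delta\}.
$$
Define
$$
\sigma_\Lambda^2=\mathbf E\chi^2,\qquad e_\Lambda=\frac{(b-1)\,\mathbf E\theta'(M)}{2b\,\sigma_\Lambda}.
$$
A star denotes the result of applying independent uniform permutations $\pi=(\pi_1,\dots,\pi_b)$ to the rows. Thus $X^*_{ij}=X_{i\pi_i(j)}$ and $\varepsilon^*_{ij}=\varepsilon_{i\pi_i(j)}$.

**Theorem 2.** *Under* (A) *and* (B), *$\mathbf E\Delta^2<\infty$, the constants $\sigma_\Lambda$ and $e_\Lambda$ are finite and positive, and*
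$$
\Lambda(\bar X)-\Lambda(\bar X^*)=\sum_{j=1}^k\{\chi(\varepsilon_{\cdot j})-\chi(\varepsilon^*_{\cdot j})\}+\delta e_\Lambda\sigma_\Lambda\sqrt k+o_p(\sqrt k). \tag{4}
$$
*If $\Lambda_{\rm med}$ is a median of the permutation distribution, then*
$$
\sup_y\big|\mathbf P\big(\Lambda(\bar X^*)\le\Lambda_{\rm med}+y\sigma_\Lambda\sqrt k\mid X\big)-\Phi(y)\big|\to0
$$
*in probability, and $(\Lambda(\bar X)-\Lambda_{\rm med})/(\sigma_\Lambda\sqrt k)$ converges in distribution to $N(\delta e_\Lambda,1)$. The same statements hold for $\tilde\Lambda$.*

**Remark.** Additive functions of the entries are unchanged by permutations within blocks. So under the null hypothesis, (4) says that $\Lambda$ fluctuates like $\sum_jg(\bar X_j)$, whereas $F$ is equivalent to $\sum_j\bar X_j^2$. For normal errors $g$ is quadratic. When both tails are polynomial, $g'$ is bounded, as for the loss function of Huber (1964). The statistic makes this adjustment without an estimate of $h$.

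## 4. Power results for $\Lambda$ and $F$

Each test rejects when its permutation $p$-value is at most a fixed $\alpha\in(0,1)$.

**Theorem 3.** *Under* (A) *and* (B), *the powers of the permutation tests based on $\Lambda$ and $\tilde\Lambda$ converge to $\Phi(\Phi^{-1}(\alpha)+\delta e_\Lambda)$. This exceeds $\alpha$ for every $\delta>0$ and tends to $1$ as $\delta\to\infty$.*

Let $\sigma^2\le\infty$ be the error variance, and put $e_F=\sigma^{-2}\{b(b-1)/2\}^{1/2}$, with $e_F=0$ if $\sigma^2=\infty$.

**Theorem 4.** *Assume* (A).

1. *Under* (B), *the power of the permutation $F$-test converges to $\Phi(\Phi^{-1}(\alpha)+\delta e_F)$. In particular, it converges to $\alpha$ for every $\delta$ if $\sigma^2=\infty$.*
2. *If $\max(\xi_+,\xi_-)>1/2$, this power converges to $\alpha$ whenever $\sum\mu_j^2=O(k^\eta)$ for some $\eta<\max(\xi_+,\xi_-)$.*
3. *For normal errors, $e_\Lambda=e_F$, $I=\frac12\log\frac b{b-1}$ and $\sigma_\Lambda^2=\frac1{2b(b-1)}$.*
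4. *For Student errors with $2<\nu\le3$, $e_\Lambda/e_F\ge c_b/(\nu-2)$, where $c_b>0$ depends only on $b$.*

The finite variance case of part 1 is a standard calculation, included for comparison. Part 4 shows that the advantage of $\Lambda$ is unbounded even among errors of finite variance. We do not know whether $e_\Lambda\ge e_F$ for every density satisfying (A).

**Remark.** For normal errors $2b\Lambda(\bar X)/k\to b\log\{b/(b-1)\}>1$. Referring $2b\Lambda$ to $\chi^2_{k-1}$ would therefore reject a true null hypothesis with probability tending to one.

## 5. Proofs of theorems of Section 3

We write $C$ for constants that do not depend on $k$.

### 5.1. A bound for the saddlepoint

**Lemma 1.** *Suppose that $p>1$ and $k^{-1}\sum_r|a_{ir}|^p\le B$ for every $i$. For $x\in\Omega$, $1\le n<k$ and $0<\zeta\le1/2$,*
$$
\sum_{l\le n,\ z_l\ge\zeta k}s_lz_l\le Cn\log^2(1/\zeta),
$$
*where $C$ depends only on $p$ and $B$.*

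*Proof.* Let $t=t(x)$ and define the maximal function
$$
R(\tau)=\sup_{y>0}\ y^{-1}\#\{j\le\min(2n,k):|t_j-\tau|\le y\}.
$$
Fix $l\le n$ with $z_l\ge\zeta k$, and $\tau\in(t_{l+1},t_l)$. By (1) and (2), $z_l$ is the average over $i$ of
$$
z_{il}=\sum_{j>l,\ r\le l}q_i(j,r)a_{ir}-\sum_{j\le l,\ r>l}q_i(j,r)a_{ir}.
$$
Choose $i$ with $z_{il}\ge z_l$ and drop it from the notation for $q$ and $a$. Since $q$ is doubly stochastic, the two sums have the same total weight $N\le l$. Draw $(j,r)$ from $q/N$ on $\{j\le l,r>l\}$, and independently $(j',r')$ from $q/N$ on $\{j'>l,r'\le l\}$. Then $z_{il}=N\,\mathbf E(a_{r'}-a_r)$.

By (3),
$$
q(j,r)q(j',r')e^{(t_j-t_{j'})(a_{r'}-a_r)}=q(j,r')q(j',r).
$$
Summing this identity and applying Jensen's inequality gives
$$
2\log(k/N)\ge\mathbf E(t_j-t_{j'})(a_{r'}-a_r)\ge\mathbf E(t_j-\tau)\,\mathbf E(a_{r'}-a_l)+\mathbf E(\tau-t_{j'})\,\mathbf E(a_l-a_r). \tag{5}
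$$
In the last step we dropped two nonnegative products and used independence.

Each value of $j$ has probability at most $1/N$, so $\mathbf P(t_j-\tau\le y)\le R(\tau)y/N$. The same bound holds for $\tau-t_{j'}$. Indeed, if some index beyond $2n$ has its $t$-value within $y$ of $\tau$, then $R(\tau)y\ge2n-l\ge N$ and the bound is trivial. Hence both $\mathbf E(t_j-\tau)$ and $\mathbf E(\tau-t_{j'})$ are at least $N/\{2R(\tau)\}$, and (5) yields
$$
z_l\le4R(\tau)\log(k/N).
$$
By Hölder's inequality, $\zeta k\le z_{il}\le2(Bk)^{1/p}N^{1-1/p}$. So $\log(k/N)\le C\log(1/\zeta)$ and $z_l\le Ck$.

The Hardy–Littlewood inequality states that $\{R\ge y\}$ has Lebesgue measure at most $Cn/y$. The intervals $(t_{l+1},t_l)$ are disjoint, so for every $y\ge\zeta k$,
$$
\sum_{l\le n,\ z_l\ge y}s_l\le Cn\log(1/\zeta)/y .
$$
Multiply by $2y$ and sum over the $O(\log(1/\zeta))$ values $y=\zeta k,2\zeta k,4\zeta k,\dots$ not exceeding $Ck$. $\square$

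### 5.2. Estimates in the tails

We treat the upper tail and write $\xi=\xi_+$. The estimates for the lower tail follow on replacing $X$ by $-X$, which exchanges $l$ and $k-l$ in $z_l$ and $s_l$.

Since $-c'(u)=u^{-1-\xi+o(1)}$, we have $c(u)-c(2u)=u^{-\xi+o(1)}$. If $\xi\ge0$, then $|c(u)|\le u^{-\xi+o(1)}$. If $\xi<0$, then the endpoint $c(0)$ is finite and
$$
c(0)-c(u)=u^{-\xi+o(1)},\qquad h(c(0)-y)=y^{-1-1/\xi+o(1)}. \tag{6}
$$
Thus $\mathbf E|\varepsilon_{11}|^p<\infty$ for some $p>1$, which we fix. Also
$$
\int h^{b/(b-1)}=\int_0^1h(c(u))^{1/(b-1)}du<\infty .
$$
It follows that the error distribution function is Hölder continuous of order $1/b$. By Young's inequality $f$ is bounded and uniformly continuous, and it is positive on $S$.

Let $D(u)=\int_0^u\{c(v)-m(v)\}\,dv$. Then $D>0$ on $(0,1)$. Indeed, $\int_0^um$ is the integral of any one of the $b$ errors over the event $\{M>m(u)\}$. So $D(u)\ge0$, and equality would force this event to coincide with each of the independent events $\{\varepsilon_{i1}>c(u)\}$.

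Choose $\gamma\in(0,1/20)$ such that $(1/2+\gamma)|\xi_\pm|/b<1/4$ for each negative index. Call $u$ *dyadic* if it is a power of $1/2$, and let $u_k$ be the dyadic number in $[k^{-1/2-\gamma},2k^{-1/2-\gamma})$. Let $u_0$ be a sufficiently small dyadic constant. We write $U\preceq V$ if, for every $\eta>0$, $U\le C_\eta u^{-\eta}V$ for all $u\in[u_k,u_0]$ and all large $k$.

Put
$$
\begin{aligned}
\rho(u)&=u^{-\xi},& y_u&=c(u/(2b))+\mu^\circ&&\text{if }\xi\ge0,\\
\rho(u)&=u^{-\xi/b},& y_u&=c(0)+\mu^\circ&&\text{if }\xi<0.
\end{aligned}
$$
In both cases $\rho(u)\ge u^{1/2}$. Let $w_u=(4u)^{1/b}$ and $J_u=[c(w_u)-\mu^\circ,y_u]$. By (B) and the choice of $\gamma$, there is $\eta>0$ such that $\mu^\circ\le k^{-\eta}\min(1,u^{-\xi/b})$ for $u\ge u_k$ and large $k$. Therefore
$$
\rho(u)\preceq c(4u)-c((u/4)^{1/b})-2\mu^\circ,\qquad c(w_u)-2\mu^\circ\ge c(2w_u),\qquad |J_u|\preceq\rho(u). \tag{7}
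$$

**Lemma 2.** *There are constants $B$ and $\eta_k\to0$ such that, with probability tending to one, the following hold when $x$ is the ordered vector $\bar X$, the ordered vector $\bar X^*$, or any convex combination of these.*

(a) *For every $i$, $k^{-1}\sum_r|a_{ir}|^p\le B$. The functions $a_{i\lceil uk\rceil}$ and $x_{\lceil uk\rceil}$ of $u$ are within $\eta_k$ of $c$ and $m$, respectively, in $L^1(0,1)$.*

(b) *For dyadic $u\in[u_k,u_0]$ and $uk\le l\le2uk$, we have $x_l\in J_u$ and $ku\rho(u)\preceq z_l$. The corresponding statement holds in the lower tail.*

(c) *For every $l$, $z_l\ge k^{-3b-1}$. In particular $x\in\Omega$.*

*Proof.* The conclusions are preserved by convex combinations. Given $\pi$, each of the two arrays consists of independent errors plus shifts bounded by $\mu^\circ$. We use only this fact, and write the proof for $X$. Part (a) follows from the law of large numbers. It implies that $z_l/k-D(l/k)\to0$ uniformly in $l$.

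By Chernoff's bound for binomial variables, the following hold for all dyadic $u\in[u_k,u_0]$ with probability tending to one:

- at least $2uk$ columns have all their errors above $c(w_u)$;
- fewer than $uk$ columns have an error above $c(u/(2b))$;
- each row has at least $2uk$ errors above $c(4u)$;
- at most $uk/2$ columns have all their errors above $c((u/4)^{1/b})$.

The first two give $x_l\in J_u$. Let $T$ be the set of the $l$ columns with the largest means, and $T_i$ the set of the $l$ columns with the largest entries in row $i$. Then
$$
bz_l=\sum_i\Big(\sum_{j\in T_i\setminus T}X_{ij}-\sum_{j\in T\setminus T_i}X_{ij}\Big)\ge\sum_i\sum_{j\in T}(a_{il}-X_{ij})_+ . \tag{8}
$$
The last two statements now give
$$
bz_l\ge\tfrac12uk\,\{c(4u)-c((u/4)^{1/b})-2\mu^\circ\}, \tag{9}
$$
and (b) follows from (7).

By (a), (b) and symmetry, it remains to prove (c) for $l<u_kk$. By Hölder continuity, the probability that two entries of some row differ by less than $k^{-3b}$ is $O(k^2k^{-3})$. Outside this event, (8) gives $bz_l\ge k^{-3b}$ unless $T=T_1=T_2$. In that case the column containing the largest entry of row 1 also contains one of the $u_kk$ largest entries of row 2. The probability of this tends to zero, because the rows are independent, $u_k\to0$ and $\mu^\circ\to0$. $\square$

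For $\omega\in\mathbf R^b$ and $y\in\mathbf R$, let
$$
G(\omega,y)=\frac1b\sum_i(\omega_i-y)_+-(\bar\omega-y)_+=\frac1b\min\Big\{\sum_i(\omega_i-y)_+,\sum_i(y-\omega_i)_+\Big\}.
$$
This function is Lipschitz, satisfies $G(-\omega,-y)=G(\omega,y)$, and vanishes unless $\min\omega_i<y<\max\omega_i$. If $\omega^{(2)}$ is the second largest of the $|\omega_i|$, then
$$
0\le G(\omega,y)\le|y|+\omega^{(2)},\qquad |\partial_yG(\omega,y)|\le1. \tag{10}
$$
For independent coordinates with bounded $p$th moments, $\omega^{(2)}$ has a bounded moment of order $2p$, since $(\omega^{(2)})^{2p}\le\sum_{i<i'}|\omega_i\omega_{i'}|^p$. This is why the errors need no variance.

Because $X$ and $X^*$ have the same entries,
$$
W(y):=\frac1{\sqrt k}\sum_j\{(\bar X_j-y)_+-(\bar X_j^*-y)_+\}=\frac1{\sqrt k}\sum_j\{G(X^*_{\cdot j},y)-G(X_{\cdot j},y)\}. \tag{11}
$$

**Lemma 3.** *There is $\eta_0>0$ such that*
$$
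\mathbf E\sup_{y\in J_u}|W(y)|\preceq\rho(u)u^{\eta_0},\qquad
\sup_{y\in J_u}\{f(y)+\|G(\varepsilon_{\cdot1},y)\|_{L^2}\}\preceq\rho(u)u^{\eta_0}.
$$
*Also $\mathbf E(W(y)\mid\pi)\to\delta(b-1)f(y)/(2b)$ in probability, uniformly in $y$, and $W$ is tight in $C(K)$ for each compact interval $K$.*

*Proof.* Put $\mu_j^*=\sum_i\mu_{\pi_i(j)}/b$. Then $\sum\mu_j^*=0$ and $\sum\mu_j^{*2}\le\sum\mu_j^2$. The function $\mathbf E(M-y)_+$ has second derivative $f$, so Taylor's formula gives
$$
\mathbf E(W(y)\mid\pi)=\frac1{2\sqrt k}\sum_j\{\mu_j^2f(y_j')-\mu_j^{*2}f(y_j'')\}, \tag{12}
$$
with $y_j'$ and $y_j''$ within $\mu^\circ$ of $y$. For $i\ne i'$, the sum $\sum_j\mu_{\pi_i(j)}\mu_{\pi_{i'}(j)}$ has mean zero and variance $(\sum\mu_j^2)^2/(k-1)=O(1)$. Hence $k^{-1/2}\sum\mu_j^{*2}\to\delta/b$ in probability, which gives the stated limit.

Next we bound $f(y)$ for $y\ge c(2w_u)$. Suppose $\xi\ge0$. One of the errors must be at least their mean, so $f(y)\le b^2\sup_{y'\ge y}h(y')\preceq u^{1/b}$. Suppose $\xi<0$. Convolving the second estimate in (6) gives $f(c(0)-y)\le y^{-1-b/\xi+o(1)}$, so on the range in question
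$$
f\preceq u/\rho(u)=\rho(u)u^{1+2\xi/b}.
$$
In both cases $f\preceq\rho(u)u^{\eta_0}$ for some $\eta_0>0$. By (7), the same bound holds for (12) on $J_u$.

Let $\omega$ be a column of $X$, $X^*$ or $\varepsilon$, and condition on $\pi$. If $\xi<0$, then $G(\omega,y_u)=0$. If $\xi\ge0$, then $\mathbf P(\max\omega_i>y_u)\le u$, and (10) and Hölder's inequality give
$$
\|G(\omega,y_u)\|_{L^2}\le|y_u|u^{1/2}+Cu^{(1-1/p)/2}.
$$
For $y\in J_u$, (7) gives $\|\partial_yG(\omega,y)\|_{L^2}\le(2bw_u)^{1/2}$. After decreasing $\eta_0$ if necessary,
$$
\|G(\omega,y_u)\|_{L^2}+\int_{J_u}\|\partial_yG(\omega,y)\|_{L^2}\,dy\preceq\rho(u)u^{\eta_0}. \tag{13}
$$
This bounds $\|G(\varepsilon_{\cdot1},y)\|_{L^2}$ on $J_u$.

The supremum over $J_u$ of $|W-\mathbf E(W\mid\pi)|$ is at most its value at $y_u$ plus the integral of the absolute derivative. The columns within each array are independent given $\pi$, so (13) bounds the expectation of this supremum too. Finally, on a compact interval the centred process and its derivative have bounded second moments, by (10). This gives tightness. $\square$

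### 5.3. Proof of Theorem 1

Consider any deterministic sequence of arrays and vectors $x$ satisfying (a)–(c), with $k\to\infty$. Such sequences exist by Lemma 2, and it suffices to prove the limits along every such sequence. For dyadic $u\in[u_k,u_0]$, Lemma 1 and (b) give
$$
\sum_{uk\le l\le2uk}s_lz_l\preceq ku,\qquad \sum_{uk\le l\le2uk}s_l\preceq1/\rho(u). \tag{14}
$$
On $u_0k\le l\le(1-u_0)k$, the ratio $z_l/k$ is bounded below, so the corresponding sums are $O(k)$ and $O(1)$.

*Step 1: comparison of $\Lambda$ and $\tilde\Lambda$.* Let $u\in[u_k,1/4]$. On $uk\le j\le(1-u)k$, the range of $t_j$ is at most $Cu^{-3/5}$ by (14), and the range of $x_j$ is at most $C/u$ by (a).

The symmetrized relative entropy between $q_i(j,\cdot)$ and $q_i(j+1,\cdot)$ equals $s_j$ times the difference of the corresponding means of $a_{ir}$. These differences are nonnegative and average over $i$ to $x_j-x_{j+1}$. By Pinsker's inequality, the total variation distance is at most $\{bs_j(x_j-x_{j+1})\}^{1/2}$. Telescoping and applying the Cauchy–Schwarz inequality, we get
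$$
\sum_r\ \max_{uk\le j\le(1-u)k}q_i(j,r)\le1+\sum_j\{bs_j(x_j-x_{j+1})\}^{1/2}\le Cu^{-4/5}, \tag{15}
$$
where the middle sum is over consecutive pairs in this range. Take $u=u_k$ and note that each omitted $j$ contributes at most one. Then $q^\circ_r=\max_jq_i(j,r)$ satisfies $\sum_rq^\circ_r\le Ck^{1/2-\gamma}$.

For any $t$, with $q_i$ as in (3),
$$
\kappa(t)-\tilde\kappa(t)=\frac1b\sum_i\log\frac{k^k\operatorname{per}q_i}{k!}. \tag{16}
$$
A doubly stochastic matrix has permanent at least $k!/k^k$ [Egorychev (1981), Falikman (1981)]. Thus $\kappa\ge\tilde\kappa$ and $\Lambda\le\tilde\Lambda$.

A zero–one matrix with column sums $d_r$ has permanent at most $\prod_r(d_r!)^{1/d_r}$ [Brègman (1973)]. We use a known extension; compare Soules (2003). With $d_r=\lfloor1/q^\circ_r\rfloor\le k$, column $r$ of $q_i$ is a convex combination of uniform distributions on sets of size $d_r$. By multilinearity and Stirling's formula,
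$$
\log\operatorname{per}q_i\le\sum_r\log\frac{(d_r!)^{1/d_r}}{d_r}\le-k+2(1+\log k)\sum_rq^\circ_r .
$$
Using $t=t(x)$ in (16) and $k^k/k!\le e^k$, we conclude that
$$
0\le\tilde\Lambda(x)-\Lambda(x)\le Ck^{1/2-\gamma}\log k. \tag{17}
$$

*Step 2: compactness.* On the unit square put $Q_i^k(u,v)=kq_i(\lceil uk\rceil,\lceil vk\rceil)$. This density has uniform marginals and is at most $k$. For $16\le y\le k$, apply (15) with $u=y^{-1/2}$ and use Markov's inequality. It shows that $\{Q_i^k>y\}$ has $Q_i^k$-probability at most $Cu+Cu^{-4/5}/y\le Cy^{-1/2}$. Hence $Q_i^k$ is bounded in $L^{5/4}$.

Let $t^k(u)=t_{\lceil uk\rceil}-t_{\lceil k/2\rceil}$. These functions are nonincreasing and locally bounded, so along a subsequence they converge pointwise to a function $t$. Fix $i$ and write
$$
Q_i^k(u,v)=\phi^k(u)\psi^k(v)\exp\{t^k(u)a_{i\lceil vk\rceil}\},\qquad \int_{1/8}^{7/8}\phi^k=1 .
$$
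The exponent is bounded on compact subsets of the open square and converges to $t(u)c(v)$. The marginal constraints show that $\psi^k$ is locally bounded. The square $[1/8,7/8]^2$ has mass at least $1/2$, so $\int_{1/8}^{7/8}\psi^k$ is bounded below. Hence $\phi^k$ is locally bounded too.

Pass to local weak-star limits $\phi$ and $\psi$. Then $Q_i^k$ converges weakly, on compact squares and hence in $L^{5/4}$, to
$$
Q_i(u,v)=\phi(u)\psi(v)e^{t(u)c(v)}. \tag{18}
$$
This limit has uniform marginals, so $\phi,\psi>0$ almost everywhere. By the $L^1$ convergence in (a), the constraint in (2) becomes
$$
\frac1b\sum_i\int Q_i(u,v)c(v)\,dv=m(u)\quad\text{for almost every }u. \tag{19}
$$

Now $1/\phi^k(u)=\int\psi^k(v)\exp\{t^k(u)a_{i\lceil vk\rceil}\}dv$. Restricting the integral to compact intervals shows that $\limsup\phi^k\le\phi$ almost everywhere. Together with weak convergence, this gives local $L^1$ convergence of $\phi^k$, and likewise of $\psi^k$. So $Q_i^k\to Q_i$ in measure, and the $L^{5/4}$ bound yields
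$$
\frac{\tilde\Lambda(x)}k\to\frac1b\sum_i\iint Q_i\log Q_i<\infty. \tag{20}
$$

*Step 3: identification.* Take the right-continuous version of $t$, and let $\vartheta=-dt$ be the vague limit of the measures with mass $s_l$ at $l/k$. By (14), $\int D\,d\vartheta<\infty$. Define
$$
d(u,v)=\int\{c(v)-c(w)\}\big(1_{\{v<w\}}-1_{\{u<w\}}\big)\,\vartheta(dw).
$$
The integrand is nonnegative, and $d(u,v)+t(u)c(v)$ is a function of $u$ plus a function of $v$. Let $(Q_i')$ be any densities with uniform marginals that satisfy (19). By Tonelli's theorem,
$$
\frac1b\sum_i\iint d(u,v)\,Q_i'(u,v)\,du\,dv=\int D\,d\vartheta<\infty. \tag{21}
$$
This value does not depend on $(Q'_i)$.

Suppose also that $\iint Q_i'\log Q_i'<\infty$ for each $i$. By (18), $\log Q_i+d=L_i(u)+L_i'(v)$ for some functions $L_i,L_i'$. This sum is integrable under $Q_i$. Its positive part is integrable under $Q_i'$, because $\log Q_i\le\log Q_i'+Q_i/Q_i'$.

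We use a truncation familiar in optimal transport; see Nutz (2022). Truncate $L_i$ and $L_i'$ at $\pm n$. The sum of the truncations lies between $0$ and $L_i+L_i'$, and it has the same integral under $Q_i$ and $Q_i'$. Letting $n\to\infty$ shows that $L_i+L_i'$ also has the same integral under both. Summing over $i$ and using (21), we obtain
$$
\sum_i\iint Q_i'\log Q_i'-\sum_i\iint Q_i\log Q_i=\sum_i\iint Q_i'\log(Q_i'/Q_i).
$$
So $(Q_i)$ is the unique minimizer of $\sum_i\iint Q_i'\log Q_i'$ under these constraints. By symmetry $Q_1=\dots=Q_b$. By (19), this common density is the unique martingale coupling of least information, written in quantile coordinates. The limit in (20) is therefore $I$. It is positive because the independent coupling is not a martingale coupling.

Let $\Psi(\tau)=\log\int\psi(v)e^{\tau c(v)}dv$. For almost every $u$, the member of this exponential family with parameter $t(u)$ has mean $m(u)$. Since $m$ is strictly decreasing, these parameters are distinct and lie in the interior of the domain of $\Psi$. Thus $\Psi'$ maps that interior onto $S$. Its inverse $\theta$ is smooth and has the stated derivative, and $t=\theta\circ m$ by monotonicity and continuity. The density (18) determines $t$ up to a constant, so along the full sequence
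$$
t_{\lceil uk\rceil}-t_{\lceil k/2\rceil}\to\theta(m(u))-\theta(m(1/2))\quad\text{locally uniformly on }(0,1). \tag{22}
$$
Passing to the limit in (14) gives, for dyadic $u\le u_0$,
$$
\theta(m(u))-\theta(m(2u))\preceq1/\rho(u). \tag{23}
$$
These bounds are summable when $\xi>0$. Together with (17) and (20), this proves the theorem. $\square$

### 5.4. Proof of Theorem 2

*Step 1: the constants.* Taking $\mu=0$ and passing to the limit in (b) shows that $[m(2u),m(u)]\subset J_u$. So Lemma 3 and (23) give
$$
\int_S\{f(y)+\|G(\varepsilon_{\cdot1},y)\|_{L^2}\}\theta'(y)\,dy<\infty. \tag{24}
$$
By Taylor's formula, $\Delta(\omega)=\int_SG(\omega,y)\theta'(y)dy$. Hence $\mathbf E\Delta^2<\infty$ and $0<\mathbf E\theta'(M)<\infty$. If $\sigma_\Lambda$ were zero, $g(\bar\omega)$ would almost everywhere be a sum of functions of single coordinates. Its mixed second differences would then vanish, contradicting $g''>0$.

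*Step 2: the expansion.* By (17), it suffices to prove (4) for $\tilde\Lambda$. Work on the event of Lemma 2. Let $x$ and $x^*$ be the two ordered vectors of means, put $x^\lambda=\lambda x+(1-\lambda)x^*$, and use the same superscripts for $s_l$ and $z_l$. Integrating the gradient and summing by parts gives
$$
\tilde\Lambda(x)-\tilde\Lambda(x^*)=\int_0^1\sum_{l=1}^{k-1}s_l^\lambda(z_l^*-z_l)\,d\lambda. \tag{25}
$$
We split the sum into three ranges.

First take $l<u_kk$. By (a) and (c),
$$
|z_l^*-z_l|\le z_l^\lambda\min\Big\{\frac1{\lambda(1-\lambda)},\,Ck^{3b+2}\Big\}.
$$
The minimum has integral $O(\log k)$. By Lemma 1 with $\zeta=k^{-3b-2}$, these terms contribute $O(k^{1/2-\gamma}\log^3k)=o(\sqrt k)$. So do the terms with $k-l<u_kk$.

For the other ranges we use
$$
\sum_{j\le l}x_j=\min_y\Big\{\sum_j(x_j-y)_++ly\Big\},
$$
where the minimum is attained on $[x_{l+1},x_l]$. It gives $\sqrt k\,W(x_l)\le z_l^*-z_l\le\sqrt k\,W(x_l^*)$. Hence
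$$
z_l^*-z_l=\sqrt k\,W(\hat y_l)
$$
for some $\hat y_l$ between $x_l$ and $x_l^*$. In the lower tail we use $x_{l+1}$ and $x^*_{l+1}$ instead.

Second, fix a dyadic $\bar u\le u_0$ and take $u_kk\le l\le\bar uk$. If $uk\le l\le2uk$ with $u$ dyadic, then $\hat y_l\in J_u$. By (14) and Lemma 3, the contribution of this range to (25) is bounded by a random variable with expectation at most
$$
C\sqrt k\sum_{\text{dyadic }u\le\bar u}u^{\eta_0/2}\le C\bar u^{\eta_0/2}\sqrt k .
$$
The lower tail is treated in the same way.

Third, take $\bar uk<l<(1-\bar u)k$ and let $K=[m(1-\bar u),m(\bar u)]$. Here $\hat y_l-m(l/k)\to0$ uniformly. Since (22) holds along every sequence satisfying (a)–(c), it holds uniformly in $\lambda$ and over the event of Lemma 2. So the measure with mass $\int_0^1s_l^\lambda d\lambda$ at each $\hat y_l$ converges weakly to $\theta'(y)dy$ on $K$. As $W$ is tight on a neighbourhood of $K$, this range contributes
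$$
\sqrt k\int_KW(y)\theta'(y)\,dy+o_p(\sqrt k).
$$

Put $\Delta_K(\omega)=\int_KG(\omega,y)\theta'(y)dy$. By (11), the leading term above is $\sum_j\{\Delta_K(X^*_{\cdot j})-\Delta_K(X_{\cdot j})\}$. The function $\Delta_K$ is Lipschitz. So, given $\pi$, replacing $X$ by $\varepsilon$ changes this sum by a variable with variance $O(\sum\mu_j^2)=o(k)$. After the replacement the sum has conditional mean zero, and its conditional mean before the replacement is given by Lemma 3. The third range therefore contributes
$$
\sum_j\{\Delta_K(\varepsilon^*_{\cdot j})-\Delta_K(\varepsilon_{\cdot j})\}+\sqrt k\,\frac{\delta(b-1)}{2b}\int_Kf\theta'+o_p(\sqrt k).
$$
Replacing $\Delta_K$ by $\Delta$ changes the sum by a variable with second moment at most $4k\,\mathbf E(\Delta-\Delta_K)^2$. By (24), $\mathbf E(\Delta-\Delta_K)^2\to0$ and $\int_Kf\theta'\to\mathbf E\theta'(M)$ as $\bar u\to0$. Finally, the additive part of $\Delta$ cancels between $\varepsilon$ and $\varepsilon^*$. Letting $k\to\infty$ and then $\bar u\to0$ proves (4).

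*Step 3: the normal limit.* We use independent copies of the permutations, as in Hoeffding (1952). Let $\varepsilon^{[0]}=\varepsilon$, and let $\varepsilon^{[1]},\dots,\varepsilon^{[n]}$ be independently permuted versions of it. We claim that the $n+1$ sums
$$
(\sigma_\Lambda\sqrt k)^{-1}\sum_j\chi(\varepsilon^{[r]}_{\cdot j}),\qquad r=0,\dots,n,
$$
converge jointly to independent standard normal variables $Z_0,\dots,Z_n$.

By approximation in $L^2$, we may suppose that $\chi$ is bounded and still satisfies $\mathbf E(\chi\mid\omega_i)=0$ for every $i$. Condition on the permutations. Two terms whose columns share at most one entry are uncorrelated, and the expected number of pairs of columns sharing two or more entries is $O(1)$. So the conditional covariance matrix of the sums tends in probability to the identity. Each column shares entries with at most $nb$ others. A sum of $O(k)$ uniformly bounded variables, with a dependency graph of bounded degree and variance of order $k$, is asymptotically normal [Baldi and Rinott (1989)]. Applying this to linear combinations proves the claim.

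Let $\Pi_k$ be the conditional distribution function, given $X$, of $\{\Lambda(\bar X^*)-\Lambda(\bar X)\}/(\sigma_\Lambda\sqrt k)$. By (4) and the claim, for all $y_1,\dots,y_n$,
$$
\mathbf E\prod_{r=1}^n\Pi_k(y_r)\to\mathbf E\prod_{r=1}^n\Phi(y_r+Z_0+\delta e_\Lambda).
$$
These moments determine the finite-dimensional distributions. The functions are monotone and the limit is a continuous distribution function, so
$$
\Pi_k(\cdot)\to\Phi(\cdot+Z_0+\delta e_\Lambda)\quad\text{in distribution, in the uniform norm.} \tag{26}
$$
The median of $\Pi_k$ converges jointly with it to $-Z_0-\delta e_\Lambda$. This gives the two remaining assertions. The argument for $\tilde\Lambda$ is identical. $\square$

## 6. Proofs of theorems of Section 4

**Proof of Theorem 3.** The $p$-value is $1-\Pi_k(0-)$. By (26), it converges in distribution to $\Phi(-Z_0-\delta e_\Lambda)$. The limit is at most $\alpha$ with probability $\Phi(\Phi^{-1}(\alpha)+\delta e_\Lambda)$, and $e_\Lambda>0$. $\square$

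**Proof of Theorem 4.** *Parts 1 and 2.* We may assume that the errors have mean zero. Given the ordered rows, $F$ is an increasing function of
$$
T(X)=\sum_{i<i'}\sum_jX_{ij}X_{i'j}.
$$
Write $\|\cdot\|$ for the Euclidean norm and $\varepsilon_{i\cdot}$ for row $i$ of the errors. Let $\tau$ be any permutation independent of the errors. Given the ordered values of $\varepsilon_{i\cdot}$, the sum $\sum_j\mu_{\tau(j)}\varepsilon_{ij}$ has mean zero and variance at most $\|\mu\|^2\|\varepsilon_{i\cdot}\|^2/(k-1)$. Expanding $T$ therefore gives
$$
T(X)-T(X^*)=T(\varepsilon)-T(\varepsilon^*)+\binom b2\|\mu\|^2\{1+o_p(1)\}+O_p\big(k^{-1/2}\|\mu\|\max_i\|\varepsilon_{i\cdot}\|\big). \tag{27}
$$
If $\sigma^2<\infty$ and (B) holds, this has the form (4), with $\chi(\omega)$ replaced by $\sum_{i<i'}\omega_i\omega_{i'}$, whose variance is $\binom b2\sigma^4$. Step 3 of Section 5.4 and the proof of Theorem 3 give the stated power.

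In the remaining cases $\sigma^2=\infty$, so $\|\varepsilon_{i\cdot}\|/\sqrt k\to\infty$ in probability. In part 2, moreover, $\max_j|\varepsilon_{ij}|/k^\eta\to\infty$ in probability. In both cases $\|\mu\|^2=o(k)$, and the last two terms of (27) are $o_p(\max_i\|\varepsilon_{i\cdot}\|)$. We show that, for each $i$,
$$
\lim_{\zeta\to0}\limsup_{k\to\infty}\mathbf P\big(|T(\varepsilon)-T(\varepsilon^*)|\le\zeta\|\varepsilon_{i\cdot}\|\big)=0. \tag{28}
$$

By symmetry take $i=1$. Condition on $\pi$ and on all rows except the second. Then $T(\varepsilon)-T(\varepsilon^*)$ is a constant plus $\sum_jw_j\varepsilon_{2j}$, where
$$
w_j=\sum_{i\ne2}\big(\varepsilon_{ij}-\varepsilon_{i,\pi_i\pi_2^{-1}(j)}\big).
$$
Given only row 1, the differences $w_j-\varepsilon_{1j}$ are uniformly tight, because $\pi_1\pi_2^{-1}(j)$ is uniform and the empirical law of row 1 converges. By Markov's inequality, for large $L$ the indices with $|w_j-\varepsilon_{1j}|\le L$ carry at least half of $\|\varepsilon_{1\cdot}\|^2$, with probability arbitrarily close to one. In that event $\|w\|\ge\|\varepsilon_{1\cdot}\|/\sqrt2-L\sqrt k$. Thus $\|w\|\ge\|\varepsilon_{1\cdot}\|/2$ with probability tending to one.

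It remains to check that, uniformly over unit vectors $w$, the sum $\sum w_j\varepsilon_{2j}$ gives small probability to short intervals. If some $w_j^2\ge1/b$, this follows from Hölder continuity of the error distribution. Otherwise we use a device of Ball (1986). Let $\hat h$ be the characteristic function of the errors. Hölder's inequality with exponents $w_j^{-2}$ gives
$$
\int\prod_j|\hat h(w_js)|\,ds\le\sup_{n\ge b}\sqrt n\int|\hat h(s)|^n\,ds,
$$
with the supremum over real $n$. This is finite, since $\hat h\in L^b$ by the Hausdorff–Young inequality and $|\hat h(s)|\le\exp\{-\min(s^2,1)/C\}$. So the sum has a uniformly bounded density, and (28) follows.

By (27) and (28), $T(X)-T(X^*)$ and $T(\varepsilon)-T(\varepsilon^*)$ are nonzero and have the same sign with probability tending to one. The $p$-values computed from $X$ and from $\varepsilon$ therefore differ by $o_p(1)$. The latter is a null permutation $p$-value with a vanishing probability of ties, so it is asymptotically uniform. The power tends to $\alpha$.

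*Part 3.* In every martingale coupling, $\mathbf E(Y-M)^2=\sigma^2(b-1)/b$. The normal law maximizes entropy for a given variance, so the mutual information is at least $\frac12\log\{b/(b-1)\}$. Equality holds when $Y$ is one of the $b$ errors averaged in $M$. Hence $\theta'=b/\{(b-1)\sigma^2\}$ and, for centred errors,
$$
\chi(\omega)=\frac1{b(b-1)\sigma^2}\sum_{i<i'}\omega_i\omega_{i'}.
$$
This gives $\sigma_\Lambda^2=1/\{2b(b-1)\}$ and $e_\Lambda=e_F$.

*Part 4.* Since $\sigma^2=\nu/(\nu-2)$, it suffices to bound $e_\Lambda$ below uniformly for $\nu\in[2,3]$. In what follows, the constants depend only on $b$.

For $u\le1/4$, the quantile $c(u)$ is uniformly of order $u^{-1/\nu}$. So the limit of (9) gives $D(u)\ge u^{2/3}/C$ for small $u$. By symmetry, positivity and joint continuity in $(\nu,u)$, we have $D(u)\ge\min(u,1-u)^{2/3}/C$ throughout $(0,1)$. Lemma 1 applies with $p=3/2$ and a common $B$. Together with (22), it gives
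$$
\theta(m(u))-\theta(m(2u))\le Cu^{1/3}\log^2(1/u),\qquad u\le1/4,
$$
and similarly in the lower tail. Thus $\int\theta'\le C$. By (10),
$$
\|G(\varepsilon_{\cdot1},y)\|_{L^2}\le|y|\{b\,\mathbf P(|\varepsilon_{11}|>|y|)\}^{1/2}+C\le C .
$$
Hence $\sigma_\Lambda\le\|\Delta\|_{L^2}\le C$.

Finally, $f\ge1/C$ on $[-2,2]$ and $\mathbf E|Y|^{3/2}\le C$. So in the optimal coupling there are $y_1\in[-2,-1]$ and $y_2\in[1,2]$ with $\mathbf E(|Y|^{3/2}\mid M=y_r)\le C$ for $r=1,2$. The means of these two conditional laws differ by at least 2, so by Hölder's inequality their total variation distance is at least $1/C$. Their symmetrized relative entropy is $\{\theta(y_2)-\theta(y_1)\}(y_2-y_1)$. Pinsker's inequality now gives $\theta(2)-\theta(-2)\ge1/C$. Therefore $\mathbf E\theta'(M)\ge1/C$, and $e_\Lambda\ge1/C$. $\square$
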